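# Projected Nested-Gradient Methods Converge to Nash Equilibria in Zero-Sum Linear Quadratic Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhang, Yang and Başar (2019) on the global convergence of three projected nested-gradient methods for zero-sum linear quadratic (LQ) games. We give a short, self-contained proof in which one elementary ascent lemma handles all three methods and both of their loops. It uses no perturbation theory for Riccati equations and no earlier convergence theorem for the linear quadratic regulator. We also exhibit a feasible ascent direction at every point of the projection set other than the equilibrium. With this direction, the same lemma shows that the iterates converge to the Nash equilibrium at a globally linear rate, where the original analysis gave a locally linear one.

## 1 Introduction

Policy optimization improves a parametrized controller by following the gradient of its cost. Zero-sum LQ games are a basic test of this approach in the presence of an adversary. They underlie $\mathcal H_\infty$ control (Başar and Bernhard, 2008), and their cost is in general neither convex in one player's feedback gain nor concave in the other's.

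Zhang, Yang and Başar (2019), henceforth ZYB, proposed three *projected nested-gradient* methods for finding the Nash equilibrium (NE). An inner loop computes the minimizer's best response, and an outer loop takes a projected ascent step for the maximizer. Their main result, Theorem 5.2, states that the inner loop converges linearly, that the iterates are stabilizing, and that the averaged squared gradient mapping is $O(1/t)$.

Their proof imports the convergence theorem of Fazel et al. (2018) for the inner loop. For the outer loop, it starts from the Riccati perturbation theorem of Sun (1998) and derives successive perturbation bounds for the value matrix, the best response and the state correlation matrix. It then analyzes the three methods separately.

These estimates can be avoided. The best response is a nondegenerate minimizer, so it depends smoothly on the maximizer's gain. The outer loop is therefore projected ascent of a smooth function over a compact convex set, and the three methods differ only in their choice of norm. The inner loop is the same iteration on a compact sublevel set.

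**Related Work.** For the linear quadratic regulator (LQR), the cost-difference identity and the analysis of the three inner updates come from Fazel et al. (2018). The approach through smoothness and compact sublevel sets is due to Bu et al. (2019a); see also Fatkhullin and Polyak (2020) and the survey of Hu et al. (2023). We borrow these ideas and prove what we need. Smooth dependence of Riccati solutions on their data is classical (Delchamps, 1984), and ZYB themselves use the implicit function theorem to obtain continuity. Our ascent lemma combines the standard gradient-mapping argument (Nesterov, 2004; Ghadimi et al., 2016) with a version of the proximal Polyak–Łojasiewicz argument of Karimi et al. (2016).

For games, the closest later work is Bu et al. (2019b). They remove the projection and condition ii) of Assumption 2.1 below, for natural-gradient and quasi-Newton outer steps, using Riccati equations with indefinite costs. Zhang, Hu and Başar (2019) and Cui et al. (2022) put the minimizer in the outer loop, and the latter obtain a globally linear rate for policy iteration. Wu et al. (2023) treat finite horizons, and Pai et al. (2026) study the landscape of mixed $\mathcal H_2/\mathcal H_\infty$ design. These results concern other iterations or other feasible sets.

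**Contribution.** First, we prove ZYB's main theorem, inner loop included, from a telescoping identity, the implicit function theorem and Taylor's formula (§§6.1–6.3). Second, we strengthen its conclusion (§6.4). A vanishing gradient mapping does not by itself exclude a constrained stationary point on the boundary of the projection set. ZYB identify the limit with the NE when the projection is inactive there, and they leave a globally linear rate open. We show that no such boundary point exists and that the rate is globally linear. To our knowledge, this is new for the projected methods.

**Notation.** We write $|x|_Y^2=x^\top Yx$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\rho(\cdot)$ is the spectral radius. Symmetric matrices are compared in the semidefinite order. Smooth means $C^\infty$.

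## 2 Background

The dynamics and stage cost are
$$
x_{t+1}=Ax_t+Bu_t+Cv_t,\qquad c(x,u,v)=|x|_Q^2+|u|_{R^u}^2-|v|_{R^v}^2,
$$
with $Q,R^u,R^v>0$. The player choosing $u$ minimizes $\mathbb E\sum_{t\ge0}c(x_t,u_t,v_t)$, and the player choosing $v$ maximizes it. Throughout, $\Sigma_0=\mathbb E\,x_0x_0^\top>0$ and $\mu=\lambda_{\min}(\Sigma_0)$.

Let $\mathcal B=[B\ \ C]$ and $\mathcal R=\operatorname{diag}(R^u,-R^v)$. The generalized algebraic Riccati equation and its associated gains are
$$
\begin{aligned}
P^*&=Q+A^\top P^*A-A^\top P^*\mathcal B(\mathcal R+\mathcal B^\top P^*\mathcal B)^{-1}\mathcal B^\top P^*A,\\
\begin{bmatrix}K^*\\L^*\end{bmatrix}&=(\mathcal R+\mathcal B^\top P^*\mathcal B)^{-1}\mathcal B^\top P^*A .
\end{aligned}\tag{2.1}
$$

**Assumption 2.1.** i) Equation (2.1) has a solution $P^*>0$ with $R^v-C^\top P^*C>0$. ii) $Q-L^{*\top}R^vL^*>0$.

This assumption is in force throughout. It is that of ZYB, except that we do not need $P^*$ to be minimal. The pair $(K^*,L^*)$ is the NE, and its cost is $f^*=\operatorname{tr}(\Sigma_0P^*)$.

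The policies $u=-Kx$, $v=-Lx$ are *stabilizing* if $A_{K,L}=A-BK-CL$ has spectral radius below one. Their cost is then $\mathcal C(K,L)=\operatorname{tr}(\Sigma_0P_{K,L})$, where $P_{K,L}$ is the unique solution of
$$
P=Q+K^\top R^uK-L^\top R^vL+A_{K,L}^\top PA_{K,L}.\tag{2.2}
$$
Their state correlation matrix $\Sigma_{K,L}=\mathbb E\sum_t x_tx_t^\top$ satisfies
$$
\Sigma_{K,L}=\Sigma_0+A_{K,L}\Sigma_{K,L}A_{K,L}^\top\ge\mu I .
$$
By Cramer's rule, $P_{K,L}$ and $\Sigma_{K,L}$ are smooth on the open set of stabilizing pairs. We regard $\mathcal C$ as a function on this set.

We use the *Lyapunov test*: if $P\ge0$ and $P-Y^\top PY>0$, then $\rho(Y)<1$. To see this, evaluate the second inequality at an eigenvector of $Y$.

## 3 Policy Gradient and Landscape

For a triple $(K,L,P)$ satisfying (2.2), put
$$
E=R^uK-B^\top PA_{K,L},\qquad F=-R^vL-C^\top PA_{K,L}.
$$
At a stabilizing pair, the policy gradients are
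$$
\nabla_K\mathcal C=2E\Sigma_{K,L},\qquad \nabla_L\mathcal C=2F\Sigma_{K,L},\tag{3.1}
$$
as we verify in §6.1. For $P\ge0$, define
$$
\begin{gathered}
U(P)=R^u+B^\top PB,\qquad N(P)=U(P)^{-1}B^\top PC,\\
W(P)=R^v-C^\top PC+N(P)^\top U(P)N(P).
\end{gathered}
$$
Assumption 2.1 i) gives $W_*:=W(P^*)>0$. Let $\nu=\lambda_{\min}(W_*)$.

The first lemma, proved in §6.1, describes the inner problem on the open set $\underline\Omega=\{L:L^\top R^vL<Q\}$.

**Lemma 3.1 (Best Response).** *For $L\in\underline\Omega$, the pair $(K^*,L)$ is stabilizing, and $\mathcal C(\cdot,L)$ has compact sublevel sets and a unique minimizer $K(L)$. The map $K(\cdot)$ is smooth, and $K(L^*)=K^*$. Moreover, $P_L:=P_{K(L),L}$ satisfies $0<P_L\le P^*=P_{L^*}$, and $W_L:=W(P_L)\ge W_*$.*

Write $\Sigma_L=\Sigma_{K(L),L}$. By the lemma, the outer objective
$$
f(L)=\mathcal C(K(L),L)
$$
is smooth on $\underline\Omega$ and attains its maximum $f^*$ at $L^*$. Since $\nabla_K\mathcal C$ vanishes at the best response, $\nabla f(L)=2F\Sigma_L$, with $F$ evaluated at $(K(L),L,P_L)$. This is the nested gradient.

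As in ZYB, fix $0<\zeta<\lambda_{\min}(Q-L^{*\top}R^vL^*)$. With $S=Q-\zeta I>0$, the projection set is
$$
\Omega=\{L:L^\top R^vL\le S\}=\{L:\|(R^v)^{1/2}LS^{-1/2}\|\le1\}\subset\underline\Omega .
$$
It is a closed norm ball, hence convex and compact. The displayed norm is strictly less than one at $L^*$, so
$$
\Gamma:=(R^v)^{-1}-L^*S^{-1}L^{*\top}>0 .
$$

The second lemma shows that $L^*$ is the only stationary point for the maximization of $f$ over $\Omega$. It is proved in §6.4 and is needed only for the stronger Theorem 5.3.

**Lemma 3.2 (Feasible Ascent Direction).** *Let*
$$
H_L=\big((R^v)^{-1}-LS^{-1}L^{*\top}\big)W_*(L^*-L).
$$
*There is $\varepsilon>0$ such that, for all $L\in\Omega$,*
$$
L+\varepsilon H_L\in\Omega,\qquad
\langle\nabla f(L),H_L\rangle\ge\mu\,\lambda_{\min}(W_*\Gamma W_*)\,\|L-L^*\|_F^2 .
$$

## 4 Policy Optimization Algorithms

For $\Phi,\Psi>0$, let $\|X\|_{\Phi,\Psi}^2=\operatorname{tr}(\Phi X\Psi X^\top)$, and let $\mathbb P_\Omega^{\Phi,\Psi}$ be the projection onto $\Omega$ in this norm. The inner and outer updates of ZYB are
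$$
K^+=K-\alpha\,\Phi^{-1}\nabla_K\mathcal C(K,L)\Psi^{-1},\tag{4.1}
$$
$$
L^+=\mathbb P_\Omega^{\Phi,\Psi}\big[L+\eta\,\Phi^{-1}\nabla f(L)\Psi^{-1}\big].\tag{4.2}
$$
The weights are evaluated at the current iterate:

| Method | Inner $(\Phi,\Psi)$ | Outer $(\Phi,\Psi)$ | $m$ |
|---|---|---|---|
| Gradient | $(I,I)$ | $(I,I)$ | $1$ |
| Natural gradient | $(I,\Sigma_{K,L})$ | $(I,\Sigma_L)$ | $\mu$ |
| Gauss–Newton | $(U(P_{K,L}),\Sigma_{K,L})$ | $(W_L,\Sigma_L)$ | $\mu\nu$ |

Since $\Sigma_L\ge\mu I$ and $W_L\ge\nu I$, the outer norms satisfy $\|X\|_{\Phi,\Psi}^2\ge m\|X\|_F^2$. The *gradient mapping* of each method is $G_L=(L^+-L)/(2\eta)$.

Expanding the square that defines the projection gives
$$
L^+=\operatorname*{argmax}_{L'\in\Omega}\Big\{\langle\nabla f(L),L'-L\rangle-\frac1{2\eta}\|L'-L\|_{\Phi,\Psi}^2\Big\}.\tag{4.3}
$$
Update (4.1) has the same form, with objective $-\mathcal C(\cdot,L)$, stepsize $\alpha$ and no constraint.

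## 5 Convergence Results

The first two statements are Proposition 5.1 and Theorem 5.2 of ZYB.

**Proposition 5.1 (Inner Loop).** *Let $L\in\underline\Omega$, and let $(K_0,L)$ be stabilizing. For each update (4.1) and every sufficiently small constant $\alpha>0$, all pairs $(K_\tau,L)$ are stabilizing. Moreover, $K_\tau\to K(L)$ and $\mathcal C(K_\tau,L)\to f(L)$ at linear rates.*

**Theorem 5.2 (Global Convergence of the Outer Loop).** *Let $L_0\in\Omega$, and generate $\{L_t\}$ by any of the three updates (4.2).*

*i) At every $t$, each inner update, started and run as in Proposition 5.1, converges linearly to $K(L_t)$.*

*ii) For every $\eta>0$, all pairs $(K(L_t),L_t)$ are stabilizing.*

*iii) There is $\eta_0>0$, independent of $L_0$, such that for $0<\eta\le\eta_0$ and $t\ge1$,*
$$
\frac1t\sum_{\tau=0}^{t-1}\|G_{L_\tau}\|^2\le\frac1t\sum_{\tau=0}^{t-1}\|G_{L_\tau}\|_F^2\le\frac{f^*-f(L_0)}{2m\eta t}.
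$$

Part iii) is the sense in which ZYB state convergence to the NE at rate $O(1/t)$. Its right-hand side agrees with theirs for each method. The next theorem gives convergence of the iterates themselves, and it contains their local result (ZYB, Theorem 5.3).

**Theorem 5.3 (Globally Linear Rate of the Outer Loop).** *There are $\eta_1,\theta,\Lambda>0$ with $\theta\eta_1<1$ such that, for each update (4.2), every $L_0\in\Omega$ and every $0<\eta\le\eta_1$,*
$$
f^*-f(L_t)\le(1-\theta\eta)^t\big(f^*-f(L_0)\big),
$$
$$
\|L_t-L^*\|_F^2+\|K(L_t)-K^*\|_F^2+\|\nabla f(L_t)\|_F^2\le\Lambda\big(f^*-f(L_t)\big).
$$

As in ZYB, the outer step uses the exact best response, and the statements assert the existence of suitable stepsizes. Our thresholds involve maxima of derivatives over compact sets, so they are less explicit than those inside ZYB's proofs.

## 6 Proofs of Main Results

### 6.1 Auxiliary Lemmas

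We begin with the classical completion of squares (Willems, 1971), in the advantage-function form used by Fazel et al. (2018) and ZYB. For symmetric $P$, let
$$
\mathcal A_P(x,u,v)=c(x,u,v)+|Ax+Bu+Cv|_P^2-|x|_P^2 .
$$

**Lemma 6.1 (Cost Identities).** *Every square-summable trajectory $\chi_t=(x_t,u_t,v_t)$ satisfies*
$$
\sum_tc(\chi_t)=|x_0|_P^2+\sum_t\mathcal A_P(\chi_t).\tag{6.1}
$$
*If $(K,L,P)$ satisfies (2.2), then with $p=u+Kx$ and $r=v+Lx$,*
$$
\mathcal A_P(x,u,v)=-2p^\top Ex-2r^\top Fx+q_P(p,r),\tag{6.2}
$$
*where $q_P(p,r)=|p|_{R^u}^2-|r|_{R^v}^2+|Bp+Cr|_P^2$. For $P\ge0$,*
$$
q_P(p,r)=|p+N(P)r|_{U(P)}^2-|r|_{W(P)}^2 .\tag{6.3}
$$
*The triple $(K^*,L^*,P^*)$ satisfies (2.2), with $E=0$ and $F=0$.*

*Proof.* Identity (6.1) telescopes. For (6.2), substitute $u=-Kx+p$ and $v=-Lx+r$. The terms quadratic in $x$ cancel by (2.2). Identity (6.3) completes the square in $p$.

Finally, let $\mathcal K$ be the matrix with $K$ stacked above $L$. The matrix with $E$ stacked above $F$ equals $(\mathcal R+\mathcal B^\top P\mathcal B)\mathcal K-\mathcal B^\top PA$, which vanishes at the starred triple. The right-hand side of (2.2) then reduces to $Q+A^\top P^*A-A^\top P^*\mathcal B\mathcal K^*$, which is $P^*$ by (2.1). ∎

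Take $P=P_{K,L}$ and apply (6.1)–(6.2) to the trajectory of a second stabilizing pair $(K',L')$. Then $p=(K-K')x$ and $r=(L-L')x$. As $(K',L')\to(K,L)$, the cost difference is
$$
2\langle E\Sigma_{K',L'},K'-K\rangle+2\langle F\Sigma_{K',L'},L'-L\rangle
$$
up to second-order terms, which proves (3.1).

If $L'=L\in\underline\Omega$, then $P_{K,L}>0$ and $q_P(p,0)\ge|p|_{R^u}^2$. With $a_0=\mu\lambda_{\min}(R^u)$, the same computation gives, for every stabilizing $(K',L)$,
$$
\mathcal C(K',L)-\mathcal C(K,L)\ge2\langle E\Sigma_{K',L},K'-K\rangle+a_0\|K'-K\|_F^2 .\tag{6.4}
$$

**Proof of Lemma 3.1.** *Stability.* By (6.2) at the starred triple,
$$
\mathcal A_{P^*}(x,-K^*x,-Lx)=-|(L^*-L)x|_{R^v-C^\top P^*C}^2\le0 .
$$
Since $L\in\underline\Omega$, we have $c(x,-K^*x,-Lx)>0$ for $x\ne0$. The Lyapunov test with $P^*$ therefore shows that $(K^*,L)$ is stabilizing, and (6.1) gives $P_{K^*,L}\le P^*$.

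*Compactness.* For stabilizing $(K,L)$, we have $P_{K,L}>K^\top R^uK$ and $\mathcal C(K,L)\ge\mu\operatorname{tr}P_{K,L}$. Thus $(K,P_{K,L})$ is bounded on any sublevel set. Every limit point $(K,P)$ satisfies (2.2) with $P\ge0$. By the Lyapunov test, $(K,L)$ is stabilizing, so $P=P_{K,L}$ and $K$ belongs to the sublevel set. Hence sublevel sets are compact, and a minimizer exists.

*Smoothness.* At any stationary point of $\mathcal C(\cdot,L)$, (3.1) gives $E=0$. By (6.4), this point is the unique minimizer $K(L)$, and the Hessian in $K$ there is at least $2a_0I$. The implicit function theorem gives a smooth local solution of $\nabla_K\mathcal C(K,L)=0$. By uniqueness of the stationary point, this solution is $K(\cdot)$.

*Comparison.* Apply (6.1)–(6.2) at $(K(L),L,P_L)$ to the trajectories of $(K^*,L)$. Since $E=0$ and $r=0$, we get $P_L\le P_{K^*,L}\le P^*$. At $L=L^*$, Lemma 6.1 shows that $K^*$ is stationary, so $K(L^*)=K^*$ and $P_{L^*}=P^*$. Finally, $-|r|_{W(P)}^2=\min_pq_P(p,r)$ is nondecreasing in $P$, which gives $W_L\ge W_*$. ∎

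The next lemma contains all the optimization we need. In it, $\|\cdot\|$ is the Euclidean norm, which is the Frobenius norm in our applications.

**Lemma 6.2 (Projected Ascent).** *Let $g$ be smooth on an open subset $O$ of a Euclidean space, and let $Z$ be closed and convex. Suppose that $X=\{z\in O\cap Z:g(z)\ge\gamma\}$ is nonempty and compact. For $z\in X$, let $\|\cdot\|_z$ be an inner-product norm with $m\|h\|^2\le\|h\|_z^2\le M\|h\|^2$, where $m,M>0$ are constants. Define*
$$
\varphi_z(w)=\langle\nabla g(z),w-z\rangle-\frac{\|w-z\|_z^2}{2\eta},\qquad z^+=\operatorname*{argmax}_{w\in Z}\varphi_z(w).
$$

*(a) There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $z\in X$, we have $z^+\in X$ and*
$$
g(z^+)-g(z)\ge\varphi_z(z^+)\ge\frac m{2\eta}\|z^+-z\|^2 .\tag{6.5}
$$

*(b) Suppose also that $z^*\in X$ maximizes $g$ on $O$, and that there are $a,b>0$ such that each $z\in X$ admits a direction $h$ with*
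$$
z+h\in Z,\qquad\|h\|\le b\|z-z^*\|,\qquad\langle\nabla g(z),h\rangle\ge a\|z-z^*\|^2 .\tag{6.6}
$$
*Put $\delta(z)=g(z^*)-g(z)$. Then there are $\eta_1\in(0,\eta_0]$ and $\theta,\Lambda>0$, with $\theta\eta_1<1$, such that for $0<\eta\le\eta_1$ and $z\in X$,*
$$
\delta(z^+)\le(1-\theta\eta)\,\delta(z),\qquad\|z-z^*\|^2\le\Lambda\,\delta(z).
$$

*Proof.* (a) Choose $\varrho>0$ so that the closed $\varrho$-neighborhood of $X$ lies in $O$. Let $\beta$ bound the norm of the Hessian of $g$ on this compact neighborhood. Choose $\eta_0>0$ with $\eta_0\beta\le m$ and $\eta_0\max_X\|\nabla g\|\le m\varrho$.

Put $e=z^+-z$. On $[0,1]$, the function $s\mapsto\varphi_z(z+se)$ is maximal at $s=1$, so
$$
\langle\nabla g(z),e\rangle\ge\|e\|_z^2/\eta .
$$
This gives the second inequality in (6.5), and also $\|e\|\le\eta\|\nabla g(z)\|/m\le\varrho$. Taylor's formula therefore applies on the segment from $z$ to $z^+$:
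$$
g(z^+)-g(z)\ge\langle\nabla g(z),e\rangle-\tfrac\beta2\|e\|^2\ge\varphi_z(z^+)\ge0 .
$$
In particular, $z^+\in X$.

(b) Let $\eta_1=\min\{\eta_0,Mb^2/a\}$ and $s=a\eta/(Mb^2)\le1$. Then $z+sh\in Z$, so with $\kappa=a^2/(2Mb^2)$,
$$
\delta(z)-\delta(z^+)\ge\varphi_z(z^+)\ge\varphi_z(z+sh)\ge\kappa\eta\|z-z^*\|^2 .\tag{6.7}
$$
There is $\beta'>\kappa\eta_1$ such that $\delta(z)\le\beta'\|z-z^*\|^2$ on $X$. Within distance $\varrho$ of $z^*$, this follows from Taylor's formula and $\nabla g(z^*)=0$. Elsewhere it follows from the boundedness of $\delta$.

Now (6.7) gives the first claim with $\theta=\kappa/\beta'$. Taking $\eta=\eta_1$ in (6.7) and using $\delta(z^+)\ge0$ gives the second with $\Lambda=1/(\kappa\eta_1)$. ∎

### 6.2 Proof of Proposition 5.1

Apply Lemma 6.2 to $g=-\mathcal C(\cdot,L)$. Take $O$ to be the set of $K$ with $(K,L)$ stabilizing, $Z$ the whole space, $\gamma=g(K_0)$ and $z^*=K(L)$. The set $X$ is compact by Lemma 3.1. The inner weights are continuous and positive definite on $X$, so the required norm bounds hold.

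For $K\in X$, let $h=(K(L)-K)\Sigma_L\Sigma_{K,L}^{-1}$. Then $\|h\|_F\le\mu^{-1}\|\Sigma_L\|\,\|K-K(L)\|_F$. By (3.1), and by (6.4) with $K'=K(L)$,
$$
\langle\nabla g(K),h\rangle=-2\langle E\Sigma_L,K(L)-K\rangle\ge a_0\|K-K(L)\|_F^2 .
$$
Thus (6.6) holds. Part (a) of the lemma gives stability, and part (b) gives both linear rates. ∎

### 6.3 Proof of Theorem 5.2

Every $L_t$ lies in $\Omega\subset\underline\Omega$, so i) follows from Proposition 5.1 and ii) from Lemma 3.1.

For iii), use (4.3) and apply Lemma 6.2(a) with $g=f$, $O=\underline\Omega$, $Z=\Omega$ and $\gamma=\min_\Omega f$. Then $X=\Omega$. The constant $m$ is the one in §4, and $M$ exists because the weights are continuous on $\Omega$. Since $L_{\tau+1}-L_\tau=2\eta G_{L_\tau}$, inequality (6.5) reads
$$
f(L_{\tau+1})-f(L_\tau)\ge2m\eta\|G_{L_\tau}\|_F^2 .
$$
Sum over $\tau<t$ and use $f(L_t)\le f^*$. ∎

### 6.4 Proof of Theorem 5.3

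We first prove Lemma 3.2. Its direction is suggested by a classical device of $\mathcal H_\infty$ theory, namely moving $L^*$ to the center of the ball by a linear fractional map. The estimate is of small-gain type (Zames, 1966). The verification below is direct.

**Proof of Lemma 3.2.** Write
$$
D=L^*-L,\qquad T=(R^v)^{-1}-LS^{-1}L^{*\top},\qquad H=H_L=TW_*D .
$$
For any vectors $\xi$ and $y$, the vector $w=-L\xi-Ty$ satisfies
$$
w+(R^v)^{-1}y=-L\big(\xi-S^{-1}L^{*\top}y\big).
$$
Since $L\in\Omega$, it follows that $|w+(R^v)^{-1}y|_{R^v}^2\le|\xi-S^{-1}L^{*\top}y|_S^2$. Expanding both sides gives
$$
|\xi|_S^2-|w|_{R^v}^2\ge2y^\top(w+L^*\xi)+|y|_\Gamma^2 .\tag{6.8}
$$
We use this inequality for both claims.

*Feasibility.* As $T$ is bounded on $\Omega$, we can fix $\varepsilon>0$ with $T+T^\top\le2(\varepsilon W_*)^{-1}$ for all $L\in\Omega$. Given $\xi$, take $y=\varepsilon W_*D\xi$. Then
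$$
w=-(L+\varepsilon H)\xi,\qquad w+L^*\xi=(\varepsilon W_*)^{-1}y-Ty .
$$
The right-hand side of (6.8) is thus nonnegative for every $\xi$, so $L+\varepsilon H\in\Omega$.

*Ascent.* Fix $x_0$, let $\chi_t=(x_t,u_t,v_t)$ be the trajectory of $(K(L),L)$, and set $y_t=W_*Dx_t$. With $N_*=N(P^*)$, define a second trajectory $\hat\chi_t=(\hat x_t,\hat u_t,\hat v_t)$ of the system by $\hat x_0=0$ and
$$
\hat v_t=-L\hat x_t-Ty_t,\qquad\hat r_t=\hat v_t+L^*\hat x_t,\qquad\hat u_t=-K^*\hat x_t-N_*\hat r_t .
$$
The choice of $\hat u_t$ cancels the positive square in (6.3) at the starred triple. Hence, whatever the values of $\hat x_t$ and $y_t$,
$$
\mathcal A_{P^*}(\hat\chi_t)=-|\hat r_t|_{W_*}^2\le0 .
$$
The second trajectory is the closed loop of $(K^*+N_*D,L)$ driven by the input $y_t$. With zero input, the last inequality and the Lyapunov test show that this pair is stabilizing, exactly as in Lemma 3.1. Since $y_t$ decays geometrically, $\hat\chi$ is square-summable. Now (6.1), $Q\ge S$ and (6.8) give
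$$
0\ge\sum_tc(\hat\chi_t)\ge\sum_t\big(|\hat x_t|_S^2-|\hat v_t|_{R^v}^2\big)\ge\sum_t\big(2y_t^\top\hat r_t+|y_t|_\Gamma^2\big).\tag{6.9}
$$

For real $s$, the trajectory $\chi+s\hat\chi$ starts at $x_0$, and its total cost is a polynomial of degree at most two in $s$. We compute the coefficient of $s$ from Lemma 6.1 in two ways.

- At $(K(L),L,P_L)$, we have $E=0$, the deviation $p$ is proportional to $s$, and $r=-sHx_t$. The coefficient is $2\sum_t(Hx_t)^\top Fx_t$.
- At $(K^*,L^*,P^*)$, the vector $p+N_*r$ does not depend on $s$, and $r=Dx_t+s\hat r_t$. The coefficient is $-2\sum_ty_t^\top\hat r_t$.

Equating the two and using (6.9), we find
$$
2\sum_t(Hx_t)^\top Fx_t\ge\sum_t|y_t|_\Gamma^2\ge|W_*Dx_0|_\Gamma^2 .
$$
Take expectations over $x_0$. The left-hand side becomes $\langle2F\Sigma_L,H\rangle=\langle\nabla f(L),H\rangle$, and the right-hand side is at least $\mu\lambda_{\min}(W_*\Gamma W_*)\|D\|_F^2$. ∎

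To prove the theorem, apply Lemma 6.2(b) in the setting of §6.3, with $z^*=L^*$ and $h=\varepsilon H_L$. Condition (6.6) holds by Lemma 3.2 and the boundedness of $T$. This gives the contraction of $f^*-f(L_t)$ and the bound on $\|L_t-L^*\|_F^2$.

The smooth maps $K(\cdot)$ and $\nabla f$ are Lipschitz on the compact convex set $\Omega$, with $K(L^*)=K^*$ and $\nabla f(L^*)=0$. The remaining two bounds follow after enlarging $\Lambda$. Finally, take the smallest $\eta_1$ and $\theta$, and the largest $\Lambda$, over the three methods. ∎

## 7 Concluding Remarks

The convergence theorem of ZYB follows from smoothness of the best response and one ascent lemma. The direction $H_L$ then upgrades it to globally linear convergence of the iterates, under the same assumptions.

Condition ii) of Assumption 2.1 plays no part in §§6.2–6.3. In Lemma 3.1 it is used only for the assertions at $L^*$. Proposition 5.1 and Theorem 5.2 therefore hold under condition i) alone, for any $0<\zeta<\lambda_{\min}(Q)$, in agreement with a remark of ZYB. Theorem 5.3 does use condition ii), through $\Gamma>0$. Sharp stepsize thresholds, and guarantees for inexact inner loops or sampled gradients, are not addressed here.
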